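# Finding the Bias and Prestige of Nodes in Few Passes: The Trade-off between Error and Memory

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Mishra and Bhattacharya defined the bias and prestige of the nodes of a signed trust network, and showed that $t$ iterations over the edges find every bias to within $2^{-t}$. We show that the base $1/2$ can be replaced by any $\rho\in(0,1)$. For $n$ nodes and $m$ edges, an iteration of our randomized algorithm reads the edges once, in any order, and takes $O(m+n/\rho^2)$ time and $O(n/\rho^2)$ words of memory. After $t$ iterations, every bias has root-mean-square error at most $\rho^t$.

We also prove a lower bound. If $Ct^6\le\rho^{-2}\le n$ for an absolute constant $C$, then every $t$-pass algorithm with this accuracy needs $\Omega(n/(t^{13}\rho^2))$ bits on a worst-case edge order. In this range, and for polylogarithmic $t$, the memory required for error $\epsilon=\rho^t$ is therefore $n\epsilon^{-2/t}$ up to polylogarithmic factors.

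With random access to the edges, a variant always returns all values to within $\epsilon$, in expected time $O(m+m\log(1/\epsilon)/\log(2+m/n))$. This improves on the earlier $O(m\log(1/\epsilon))$ when the average degree and $1/\epsilon$ both grow.

**Keywords:** Trust networks, Bias, Deserve, Graph streams, Lower bounds

## 1. INTRODUCTION

Users of rating sites and peer-to-peer systems assign scores to one another, and some are more generous than others. Mishra and Bhattacharya [11] correct for this with two mutually dependent quantities. The *bias* of a node measures how far its ratings exceed what their recipients deserve. The *deserve*, or prestige, of a node is the mean of its incoming ratings after discounting for bias. The main theorem of [11] says that alternating between the two definitions gives every bias to within $2^{-t}$ after $t$ iterations.

Each of those iterations scans the edge list at most twice and keeps $O(n)$ numbers, so the method works even when the edges do not fit in memory. However, it pays a full scan for each bit of accuracy. How much can one scan achieve, and how does this depend on the memory available?

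In this paper, we show that $O(K)$ words per node suffice to divide the error by $\sqrt K$ in every pass, and that the square root cannot be improved. There are three results.

- **Error bound (Theorem 1).** On every signed network, a randomized algorithm has root-mean-square error at most $\rho^t$ in every bias after $t$ passes, using $O(n/\rho^2)$ words. With a logarithmic factor more memory, the bound holds at all nodes at once with high probability.
- **Running time (Theorem 2).** With random access to the edges, error $\epsilon$ is guaranteed at all nodes, in expected time $O(m+m\log(1/\epsilon)/\log(2+m/n))$. For $m\ge n^{1+\Omega(1)}$ and inverse polynomial $\epsilon$, this is $O(m)$. The original iteration can take $\Theta(m\log n)$ time on such networks.
- **Optimality (Theorem 3).** For $Ct^6\le\rho^{-2}\le n$ and a worst-case edge order, error $\rho^t$ in $t$ passes requires $\Omega(n/(t^{13}\rho^2))$ bits. This holds even with randomness and unlimited computation.

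The gain comes from not revisiting all the edges of high-degree nodes. If $m=O(n)$, our time bound has the same order as that of [11]. The results are theoretical, and we have not optimized the constants.

Section 2 reviews earlier work, and Section 3 gives the algorithm. Section 4 proves the three theorems. Section 5 covers related scores, and Section 6 concludes.

## 2. RELATED WORK

Li et al. [10] placed the iteration of [11] in a family of contractions with error $\lambda^t$, where $\lambda=1/2$ for the original definition. Kumar et al. [9] analyzed the similar fairness and goodness scores in the same way. We know of no published bound for bias and deserve with a base smaller than $1/2$. Momentum and message passing accelerate symmetric or reversible linear problems [4, 13], but the equations here are neither linear nor symmetric.

Our algorithm is assembled from known tools. Correcting an exact evaluation by sampled differences is the variance reduction of Johnson and Zhang [8]. Sidford et al. [16] brought it to value iteration, and theirs is the closest earlier algorithm. Geometrically growing batches appear in [3]. Hannah et al. [6] showed that variance reduction can save a logarithmic factor for convex finite sums. Our final repair phase is the push method of Andersen et al. [1]. We follow the moments of the error at each node separately, which keeps factors of $\log n$ out of the rate and the running time.

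The main new argument is the lower bound. PageRank has been studied on graph streams in [2]. Guruswami and Onak [5] proved $t$-pass lower bounds of $n^{1+\Omega(1/t)}/t^{O(1)}$ bits for problems such as reachability. Like them, we present layers in reverse order, following the pointer-chasing idea of [12]. Our layers multiply a vector by random matrices, and an algorithm can predict part of each product. We therefore separate the predictable part from the rest, layer by layer. Each step uses an information inequality in the style of Russo and Zou [15], together with the Gaussian comparison of Hsu et al. [7].

## 3. ALGORITHM TO COMPUTE BIAS AND PRESTIGE

We first recall the model and put its two equations in a common form. We then describe the algorithm and its cost.

### 3.1 Definitions

A trust network is a directed graph with $n$ nodes, $m$ edges and weights $w_{ij}\in[-1,1]$. Let $d^o(i)$ and $d^i(i)$ be the sets of out-neighbours and in-neighbours of $i$. The bias $b$ and the deserve $r$ are defined in [11] by

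$$b(i)=\frac1{2|d^o(i)|}\sum_{j\in d^o(i)}\big(w_{ij}-r(j)\big),\tag{1}$$

$$r(j)=\frac1{|d^i(j)|}\sum_{k\in d^i(j)}w_{kj}\big(1-\max\{0,\,b(k)\,\mathrm{sign}(w_{kj})\}\big).\tag{2}$$

A value is defined only when its sum is nonempty. The equations have a unique solution $b^\infty,r^\infty$, and its values lie in $[-1,1]$ [11].

Put $\gamma=1/\sqrt2$. Collect the numbers $b(i)$ and $\gamma r(j)$ in one vector $x$, whose at most $2n$ coordinates we call *unknowns*. For the unknown $u$ representing $b(i)$, let $E(u)$ be the edges leaving $i$. For the one representing $\gamma r(j)$, let $E(u)$ be the edges entering $j$. Write $d_u=|E(u)|$. Every edge joins one unknown of each kind, and Eqs. (1) and (2) become

$$x_u=F_u(x):=\frac1{d_u}\sum_{e\in E(u)}f_{u,e}(x).\tag{3}$$

If $e$ has weight $w$ and its other unknown is $v$, then $f_{u,e}(x)$ is $w/2-\gamma x_v$ when $u$ is a bias, and $\gamma w(1-\max\{0,x_v\,\mathrm{sign}(w)\})$ when $u$ is a deserve. In both cases,

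$$|f_{u,e}(x)-f_{u,e}(y)|\le\gamma\,|x_v-y_v|.\tag{4}$$

We denote the solution by $x^\infty$.

### 3.2 Computing bias and deserve

The algorithm takes a rate $\rho\in(0,1)$ and a moment order $q\ge2$. The basic choice is $q=2$. Set

$$\kappa=0.9,\qquad L=\lceil\log_\kappa\rho\rceil,\qquad k_\ell=\big\lceil225\,q\,\kappa^{-2(\ell-1)}\big\rceil,\qquad K=\sum_{\ell=1}^Lk_\ell.$$

Start from $x^0=0$. Iteration $t+1$ has two steps.

1. **Pass.** Read the edges once and compute $F(x^t)$. For each unknown $u$, also draw $K$ independent uniform samples from $E(u)$. Divide them into batches $Q_u^1,\dots,Q_u^L$ of sizes $k_1,\dots,k_L$.

2. **Refinement.** Put $y^0=x^t$. For $\ell=1,\dots,L$ and all $u$, compute
$$y_u^\ell=\mathrm{clip}\Big(F_u(x^t)+\frac1{k_\ell}\sum_{e\in Q_u^\ell}\big(f_{u,e}(y^{\ell-1})-f_{u,e}(x^t)\big)\Big),\tag{5}$$
where clip is the projection onto $[-1,1]$. Set $x^{t+1}=y^L$.

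Samples for different unknowns and different iterations are independent. The estimates $b^t$ and $r^t$ are read from $x^t$. Only differences are sampled in Eq. (5), so the sampling noise shrinks together with the error.

### 3.3 Running time analysis

Since $\kappa^{L-1}>\rho$, we have
$$K\le \frac{226\,q\rho^{-2}}{1-\kappa^2}\le\frac{1200\,q}{\rho^2}.$$

During the pass, each unknown $u$ counts its edges and maintains a uniform subset of $\min\{K,d_u\}$ of them by reservoir sampling [17]. This takes constant time per edge.

After the pass, we shuffle the subset and generate the $K$ samples one at a time. Suppose $c$ distinct edges have been used so far. With probability $c/d_u$ we repeat one of them, chosen uniformly. Otherwise we take the next edge of the subset. Given the earlier samples, each sample is uniform on $E(u)$, as required.

The refinement uses each sample once. Thus an iteration takes **one pass, $O(m+qn/\rho^2)$ time and $O(qn/\rho^2)$ words**. As in [11], we count arithmetic operations at unit cost. Rounding is treated in Section 4.2.

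## 4. PROPERTIES OF THE ALGORITHM

We begin with the error bound. We then derive the cost of reaching a given accuracy, and finally prove the lower bound on memory.

### 4.1 Error bounds

For a random variable $Z$, let $\|Z\|_q=(\mathbb E|Z|^q)^{1/q}$. For a random vector, define the norm
$$N(Z)=\max_u\|Z_u\|_q.$$
Eq. (4) and the triangle inequality give
$$N(F(y)-x^\infty)\le\gamma\,N(y-x^\infty).\tag{6}$$

We also use the following inequality [14]. If $Z_1,\dots,Z_k$ are independent with mean zero and $q\ge2$, then $\|\sum_aZ_a\|_q^2\le(q-1)\sum_a\|Z_a\|_q^2$.

**OBSERVATION 1.** *Before clipping, the vector in Eq. (5) equals $F(y^{\ell-1})+W$, where*
$$N(W)\le\frac{\sqrt2}{15}\,\kappa^{\ell-1}\,N(y^{\ell-1}-x^t).$$

PROOF. Condition on $x^t$ and $y^{\ell-1}$, which are independent of the batches $Q_u^\ell$. The summands in Eq. (5) are then independent, with mean $F_u(y^{\ell-1})-F_u(x^t)$. Centering a variable at most doubles its $q$-norm. The quoted inequality and Eq. (4) therefore give

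$$\mathbb E\big[|W_u|^q\mid x^t,y^{\ell-1}\big]\le\Big(2\gamma\sqrt{q/k_\ell}\Big)^q\,\frac1{d_u}\sum_{e\in E(u)}\big|y^{\ell-1}_{v(e)}-x^t_{v(e)}\big|^q,$$

where $v(e)$ is the other unknown of $e$. Take expectations, and note that $2\gamma\sqrt{q/k_\ell}\le\sqrt2\,\kappa^{\ell-1}/15$. ∎

**THEOREM 1.** *For every trust network, every $\rho\in(0,1)$, every $q\ge2$ and every $t\ge0$, all bias and deserve values satisfy*
$$\|b^\infty(i)-b^t(i)\|_q\le\rho^t,\qquad\|r^\infty(j)-r^t(j)\|_q\le\sqrt2\,\rho^t.$$

PROOF. Consider one iteration and let $\Delta_\ell=N(y^\ell-x^\infty)$. We show by induction that $\Delta_\ell\le\kappa^\ell\Delta_0$.

*Basis:* The case $\ell=0$ is immediate.

*Induction step:* Clipping cannot increase the error of a coordinate, because $x_u^\infty\in[-1,1]$. Also, $N(y^{\ell-1}-x^t)\le\Delta_{\ell-1}+\Delta_0\le2\Delta_0$. By Eq. (6) and Observation 1,

$$\Delta_\ell\le\gamma\Delta_{\ell-1}+\frac{2\sqrt2}{15}\kappa^{\ell-1}\Delta_0\le(0.708+0.189)\,\kappa^{\ell-1}\Delta_0\le\kappa^\ell\Delta_0.$$

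Since $\kappa^L\le\rho$, we get $N(x^{t+1}-x^\infty)\le\rho\,N(x^t-x^\infty)$. Initially $N(x^0-x^\infty)\le1$, so $N(x^t-x^\infty)\le\rho^t$. Undoing the scaling of the deserve values gives the factor $\sqrt2$. ∎

### 4.2 Proof of convergence

A higher moment controls all nodes at once.

**COROLLARY 1.** *Let $t\ge1$ and $\rho,\delta\in(0,1)$. With $t$ passes and $O\big(n\rho^{-2}(1+t^{-1}\log(n/\delta))\big)$ words, all biases are found to within $\rho^t$ with probability at least $1-\delta$.*

PROOF. Run the algorithm with rate $\rho/2$ and $q=2+t^{-1}\log_2(n/\delta)$. By Markov's inequality, a given bias has error above $\rho^t$ with probability at most $2^{-qt}\le\delta/n$. ∎

**Rounding.** Suppose each evaluation of Eq. (5) has an additional error of at most $\zeta$. This adds $\zeta$ to the recursion
$$\Delta_\ell\le\gamma\Delta_{\ell-1}+\tfrac{\sqrt2}{15}\kappa^{\ell-1}(\Delta_{\ell-1}+\Delta_0),$$
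in which the coefficient of $\Delta_{\ell-1}$ is below $0.9$. Hence $\Delta_\ell\le\kappa^\ell\Delta_0+10\zeta$, and the final bound increases by at most $10t\zeta$. All the terms being averaged are bounded, so words of $O(\log(nKt/\epsilon))$ bits suffice for error $O(\epsilon)$.

If the adjacency lists can be accessed directly, the chance of an inaccurate answer can be removed altogether. We discard isolated nodes, so that $n\le2m$.

**THEOREM 2.** *Given random access to the network and $\epsilon\in(0,1)$, there is an algorithm that always returns every bias and deserve to within $\epsilon$, and whose expected running time is*
$$O\Big(m+m\,\frac{\log(1/\epsilon)}{\log(2+m/n)}\Big).$$

PROOF. Take $q=2$ and $\rho=(2+m/n)^{-1/2}$, so that an iteration costs $O(m)$. After $\lceil2\log(1/\epsilon)/\log(2+m/n)\rceil$ iterations, we have a vector $x$ with $N(x-x^\infty)\le\epsilon$.

Compute the residuals $R_u=F_u(x)-x_u$, and let $\Psi=\sum_ud_u|R_u|$. Since $\sum_u d_u=2m$, Eq. (6) gives $\mathbb E\Psi\le2m(1+\gamma)\epsilon$.

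Put $\eta=\gamma(1-\gamma)\epsilon$. While some $u$ has $|R_u|>\eta$, replace $x_u$ by $F_u(x)$ and update the affected residuals. With a queue of such unknowns, this step costs $O(d_u)$.

The step makes $R_u$ zero. By Eq. (4), each edge of $E(u)$ changes $d_vR_v$ at its other unknown $v$ by at most $\gamma$ times the old value of $|R_u|$. So $\Psi$ falls by at least $(1-\gamma)\eta d_u$. The entire repair therefore costs $O(m+\Psi/\epsilon)$, which is $O(m)$ in expectation.

At termination, $\|x-x^\infty\|_\infty\le\eta+\gamma\|x-x^\infty\|_\infty$. Hence $\|x-x^\infty\|_\infty\le\gamma\epsilon$, which gives the claim for both bias and deserve. ∎

A sharper analysis of the original iteration could not give this bound. Take $h$ nodes, each rated $1$ by the same $h$ other nodes and $0$ by one further node. Then $n=2h+1$ and $m=\Theta(n^2)$. In the iteration of [11], the common bias of the $h$ positive raters follows $b\mapsto(1+hb)/(2h+2)$. Started from zero, its error is
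$$\frac1{h+2}\Big(\frac h{2h+2}\Big)^t\ge\frac{4^{-t}}n.$$
That iteration thus needs $\Omega(m\log n)$ time for $\epsilon=n^{-2}$, whereas Theorem 2 gives $O(m)$.

### 4.3 Proof of optimality

A *$t$-pass algorithm with $S$ bits* reads the list of weighted edges $t$ times, in an order it does not control. It has at most $2^S$ memory states and computes its answers from the final state. Its computation is unrestricted, and it has free access to a random string.

**THEOREM 3.** *There are absolute constants $C,c>0$ with the following property. Let $t\ge1$ and $Ct^6\le\rho^{-2}\le n$. Suppose a $t$-pass algorithm with $S$ bits meets one of the following guarantees on all $n$-node networks with weights in $\{0,\frac12,1\}$, in all edge orders:*

*(a) every bias has root-mean-square error at most $\rho^t$; or*

*(b) with probability at least $2/3$, all biases have error at most $\rho^t$.*

*Then*
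$$S\ge\frac{c\,n}{t^{13}\rho^2}.$$

We build a network whose biases encode a product of $t$ random matrices with a vector. We then show that a small memory reveals very little about this product. Take $C=10^{11}$ and set
$$D=\Big\lfloor\frac{10^{-6}}{t\rho^2}\Big\rfloor\ge10^5t^5,\qquad B=\Big\lfloor\frac n{6tD}\Big\rfloor\ge\frac n{12tD}.$$
From here on, $\|\cdot\|$ denotes the Euclidean norm or the corresponding operator norm.

**The network.** It consists of $B$ independent blocks, padded with isolated nodes. A block is determined by a vector $\xi\in\{\pm1\}^D$ and matrices $A_1,\dots,A_t\in\{\pm1\}^{D\times D}$. All these signs are independent and uniform.

A block has layers $-1,0,\dots,t$. Layer $k$ consists of *raters* if $t-k$ is even, and of *objects* otherwise. Every edge goes from a rater to an object.

For $k\ge0$, layer $k$ has the $2D$ nodes $(k,a,\sigma)$, where $1\le a\le D$ and $\sigma=\pm1$. Layer $-1$ has $2D$ nodes if it consists of raters, and $D$ nodes otherwise. A block thus has at most $6tD$ nodes.

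For $k\ge1$, call $(k,a,\sigma)$ and $(k-1,a',\sigma')$ *partners* if $\sigma\sigma'=A_k(a,a')$. Each node in these two layers has $D$ partners in the other. The edges are as follows.

- If layer $k\ge1$ consists of raters, each of them gives weight $0$ to its partners in layer $k-1$.
- If layer $k\ge1$ consists of objects, each of them is rated by every node of layer $k-1$. The weight is $1$ for partners and $0$ otherwise.
- Layers $-1$ and $0$ are completely joined. An edge of this kind at $(0,a,\sigma)$ has weight $\frac12$ if $\sigma=\xi(a)$, and weight $0$ otherwise.

The *value* of a rater is its bias, and that of an object is its deserve. Let $z_k(a)$ be the value of $(k,a,+1)$ minus the value of $(k,a,-1)$. Define
$$G_{k,j}=D^{-(k-j)/2}A_k\cdots A_{j+1},\qquad G_{k,k}=I,\qquad v_k=G_{k,0}\,\xi/\sqrt D.$$

**LEMMA 1.** *We have $z_t=\alpha v_t$ for a scalar $\alpha$ with $|\alpha|\ge\frac{\sqrt D}{12}(36D)^{-t/2}$.*

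PROOF. The weights are nonnegative, and every object has mean incoming weight at most $1/3$. So all deserve values lie in $[0,1/3]$. Each rater in layers $0,\dots,t-1$ has $3D$ outgoing edges, of mean weight at least $1/3$. Its bias is therefore nonnegative, and Eq. (2) is linear in that bias.

We first show that $z_0=c_0\xi$ with $c_0\ge1/12$. There are two cases.

1. *Layer $0$ consists of raters.* They all rate the same objects, and Eq. (1) gives $z_0=\xi/12$.
2. *Layer $0$ consists of objects.* The raters of layer $-1$ have a common bias $\beta\le1/8$, and each object has $3D$ incoming edges. Eq. (2) gives $z_0=\frac13(1-\max\{0,\beta\})\,\xi$.

For an object layer $k\ge1$, Eq. (2) gives $z_k=-A_kz_{k-1}/(3D)$.

For a rater layer with $1\le k<t$, the nodes $(k,a,\pm1)$ have the same total outgoing weight, and both rate all of layer $k+1$. These terms cancel in the difference, so Eq. (1) gives $z_k=-A_kz_{k-1}/(6D)$.

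Finally, $z_t=-A_tz_{t-1}/(2D)$. Multiplying these relations proves the lemma. ∎

The next two lemmas concern random signs.

**LEMMA 2.** *For $0\le j\le k\le t$, we have $\mathbb E\|G_{k,j}\|^2\le11t$. Also, with probability at least $7/8$,*
$$0.7\le\|v_k\|\le1.25\quad\text{for all }0\le k\le t.\tag{7}$$

PROOF. The even moments of a weighted sum of independent signs are at most those of a Gaussian with the same variance. Expanding the power, we get, for a fixed vector $w$ and an integer $p\ge1$,
$$\mathbb E\|A_kw\|^{2p}\le\mu_p\|w\|^{2p},\qquad\mu_p=D(D+2)\cdots(D+2p-2).\tag{8}$$
Here $\mu_p=\mathbb E\|\omega\|^{2p}$ for a standard Gaussian vector $\omega\in\mathbb R^D$.

Take $p=\lceil D/t\rceil$. The inequality of arithmetic and geometric means gives $\mu_p\le D^p(1+1/t)^p$. With $\omega$ independent of the matrices, repeated use of Eq. (8) gives
$$\mathbb E\|G_{k,j}\omega\|^{2p}\le D^p(1+1/t)^{p(t+1)}\le(4D)^p.$$
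For a fixed matrix $G$, projecting $\omega$ on a top right singular vector gives
$$\mathbb E\|G\omega\|^{2p}\ge(2p-1)!!\,\|G\|^{2p}\ge(p/e)^p\|G\|^{2p}.$$
By Jensen's inequality, $\mathbb E\|G_{k,j}\|^2\le4eD/p\le11t$.

Next, $\|v_k\|^2$ is a martingale starting at $1$. By Eq. (8) with $p=2$, its variance at time $t$ is at most $(1+2/D)^t-1\le4t/D$. By Doob's maximal inequality, it leaves $[1/2,3/2]$ with probability at most $16t/D\le1/8$. ∎

**LEMMA 3.** *Let $a$ be a uniform sign vector and $T$ a finite random variable. Let $M$ be a positive semidefinite matrix determined by $T$, with $\|M\|\le\theta$ and $\operatorname{tr}M\le\tau$. Then*
$$\mathbb E[a^\top Ma]\le2\tau+4\theta\,I(a;T),$$
*where $I$ is mutual information in nats.*

PROOF. First fix $M$. Let $a'$ be a uniform sign vector and $\omega$ an independent standard Gaussian vector. Using $\cosh x\le e^{x^2/2}$,

$$\mathbb E\,e^{a'^\top Ma'/(4\theta)}=\mathbb E\,e^{\langle\omega,M^{1/2}a'\rangle/\sqrt{2\theta}}\le\mathbb E\,e^{\omega^\top M\omega/(4\theta)}=\det\Big(I-\frac M{2\theta}\Big)^{-1/2}\le e^{\tau/(2\theta)}.$$

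The last step uses $(1-x)^{-1/2}\le e^x$ on $[0,1/2]$.

The Gibbs variational inequality states that $\mathbb E_\mu\phi\le\log\mathbb E_\nu e^\phi+\mathrm{KL}(\mu\|\nu)$. Apply it with $\mu$ the law of $a$ given $T$, with $\nu$ uniform, and with $\phi(a)=a^\top Ma/(4\theta)$. Averaging over $T$ proves the lemma. ∎

PROOF OF THEOREM 3. We proceed in four steps.

*Step 1: The edge order.* For $0\le j\le t$, let *segment $j$* contain the edges between layers $j-1$ and $j$ in all blocks, in lexicographic order. Segment $0$ is determined by the vectors $\xi$, and segment $j\ge1$ by the matrices $A_j$. The segments are thus independent. Present them in the order $t,t-1,\dots,0$.

Call a block *solved* if the squared errors of the $2D$ biases in its last layer sum to at most $6D\rho^{2t}$. Each block is solved with probability at least $2/3$. This is immediate under (b), and follows from Markov's inequality under (a).

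Fix the algorithm's random string so that the expected fraction of solved blocks is at least $2/3$. The algorithm is now deterministic, and at least $B/3$ blocks are each solved with probability at least $1/2$.

*Step 2: What the memory reveals.* Record the memory state at the end of every segment. For $1\le j\le t$, let $T_j$ be the record up to the end of segment $j$ in pass $j$. It has two properties.

- **(P1)** Given $T_j$, the segments are independent. Indeed, a given record occurs exactly when each segment produces its own recorded state transitions, and this is a separate condition on each segment.
- **(P2)** For $j<t$, the record $T_{j+1}$ is determined by $T_j$ and the segments other than $j$, because segment $j$ is not read in between. Likewise, the output is determined by $T_t$ and the segments other than $t$.

Given all the other segments, $T_j$ is determined by the $j$ states recorded at the ends of segment $j$. Since segment $j$ is independent of the others,
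$$I(\text{segment }j;T_j)\le H(T_j\mid\text{other segments})\le jS.$$

The blocks are independent, so the quantities $I(A_j;T_j)$ of the individual blocks sum to at most $jS$. Hence some block is solved with probability at least $1/2$ and satisfies
$$s:=\sum_{j=1}^tI(A_j;T_j)\le\frac{3t^2S}B.\tag{9}$$
We work with this block from now on.

Let $\hat z$ be the estimate of $z_t$ formed from the output, and let $P_t$ be the orthogonal projection onto the span of $\hat z$. If the block is solved, then $\|\hat z-z_t\|\le\sqrt{12D}\,\rho^t$. Since $6\rho\sqrt D\le0.006$, Lemma 1 then gives
$$\|(I-P_t)v_t\|\le\frac{\|\hat z-z_t\|}{|\alpha|}\le12\sqrt{12}\,(6\rho\sqrt D)^t\le\frac14.\tag{10}$$

*Step 3: Removing the predictable directions.* Put $\theta=10^5t^5/D$, so that $1/D\le\theta\le1$. Start with $h_0=v_0$, and for $j=1,\dots,t$ let
$$g_j=A_jh_{j-1}/\sqrt D.$$

For $j<t$, define $h_j$ as follows. Let $\bar g_j=g_j$ if $\|g_j\|\le2$, and $\bar g_j=0$ otherwise. Let $P_j$ project onto the eigenvectors of $\mathbb E[\bar g_j\bar g_j^\top\mid T_{j+1}]$ whose eigenvalues exceed $\theta$. Set
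$$h_j=(I-P_j)\bar g_j.$$
Finally, put $\lambda_j=P_jg_j$ for all $1\le j\le t$.

For every $1\le j\le t$, the construction gives
$$\|h_{j-1}\|\le2,\qquad\operatorname{rank}P_j\le4/\theta,\qquad\mathbb E[h_{j-1}h_{j-1}^\top\mid T_j]\preceq\theta I.\tag{11}$$
The rank bound holds because the matrix defining $P_j$ has trace at most $4$, and $P_t$ has rank at most $1$. For $j>1$, the last bound holds because the eigenvalues above $\theta$ were removed. For $j=1$, the record $T_1$ is independent of $\xi$, so the conditional expectation is $I/D$.

The vector $h_{j-1}$ is determined by $T_j$ and segments $0,\dots,j-1$. By (P2), the projection $P_j$ is determined by $T_j$ and the segments other than $j$. So by (P1), the pair $(P_j,h_{j-1})$ is independent of $A_j$ given $T_j$.

List the entries of $A_j$ row by row in a vector $a$. This conditional independence gives
$$\mathbb E\|\lambda_j\|^2=\frac1D\,\mathbb E[a^\top Ma],\qquad M=\mathbb E\big[P_j\otimes h_{j-1}h_{j-1}^\top\mid T_j\big].$$
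By Eq. (11) and $P_j\preceq I$, we have $\|M\|\le\theta$ and $\operatorname{tr}M\le16/\theta$. Applying Lemma 3 and summing over $j$,
$$\sum_{j=1}^t\mathbb E\|\lambda_j\|^2\le\frac{32t/\theta+4\theta s}D.\tag{12}$$

*Step 4: The removed parts must be large.* Define
$$\Lambda=\sum_{1\le j\le k\le t}\|G_{k,j}\|\,\|\lambda_j\|.$$
Suppose that Eq. (7) holds and $\Lambda\le1/4$. We claim that
$$v_k=g_k+\sum_{j=1}^{k-1}G_{k,j}\lambda_j\qquad(1\le k\le t).\tag{13}$$

For $k=1$, this holds by definition. Suppose it holds for some $k<t$. Then $\|g_k\|\le1.25+\Lambda<2$, so $\bar g_k=g_k$ and $g_k=h_k+\lambda_k$. Substituting this into Eq. (13) and multiplying by $A_{k+1}/\sqrt D$ proves the claim for $k+1$.

Applying $P_t$ to Eq. (13) with $k=t$ gives $\|P_tv_t\|\le\Lambda\le1/4$. If the block were also solved, Eq. (10) would give $\|v_t\|\le1/2$, contradicting Eq. (7). Therefore
$$\Pr[\Lambda>1/4]\ge\frac12-\frac18=\frac38,\qquad\text{and so}\qquad\mathbb E\Lambda\ge\frac3{32}.$$

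In the other direction, two applications of the Cauchy–Schwarz inequality, together with Lemma 2 and Eq. (12), give
$$(\mathbb E\Lambda)^2\le\Big(t\sqrt{11t}\sum_{j=1}^t\sqrt{\mathbb E\|\lambda_j\|^2}\Big)^2\le\frac{11t^4}D\Big(\frac{32t}\theta+4\theta s\Big).$$

Hence $32t/\theta+4\theta s\ge7.9\cdot10^{-4}\,D/t^4$. By the choice of $\theta$, the first term equals $3.2\cdot10^{-4}\,D/t^4$. It follows that $s\ge10^{-9}D^2/t^9$. Eq. (9) now yields
$$S\ge\frac{10^{-9}BD^2}{3t^{11}}\ge\frac{10^{-9}\,nD}{36\,t^{12}}\ge\frac{c\,n}{t^{13}\rho^2}.\qquad∎$$

Taking $\rho=\epsilon^{1/t}$ and combining Theorem 3 with Corollary 1 and the rounding bound gives the trade-off.

**COROLLARY 2.** *Let $t\le(\log n)^{O(1)}$ and $n^{-t/2}\le\epsilon\le(Ct^6)^{-t/2}$. Up to factors polylogarithmic in $n$, exactly $n\epsilon^{-2/t}$ bits are necessary and sufficient to find all biases to within $\epsilon$, with probability at least $2/3$, in $t$ passes over an arbitrarily ordered edge list.*

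## 5. EXTENSIONS

Theorems 1 and 2 use only the form of Eq. (3), the bound in Eq. (4), and the fact that the solution lies in $[-1,1]$. They therefore apply to other scores with this structure.

One example is the $L_1$-AVG score of [10] with decay constant $1/2$, which was designed to stop positive and negative deviations from cancelling. It averages $\frac12|w_{ij}-r(j)|$ to obtain the bias, and $w_{kj}(1-b(k))$ to obtain the prestige. After $r$ is scaled by $\gamma$, both expressions satisfy Eq. (4). The same holds for the fairness and goodness scores of [9]. We have proved the lower bound only for Eqs. (1) and (2).

## 6. CONCLUSIONS

We have replaced the error bound $2^{-t}$ for bias by a root-mean-square bound of $\rho^t$, for any $\rho\in(0,1)$, using one pass per iteration and $O(n/\rho^2)$ words. In the range of Corollary 2, no algorithm can save more than a polylogarithmic factor in memory. With random access, the method gives guaranteed inverse polynomial accuracy in expected linear time on networks with $n^{1+\Omega(1)}$ edges.

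Three questions remain open: whether the factor $t^{13}$ in the lower bound can be removed, what the trade-off is when edges arrive grouped by node, and whether $o(m\log(1/\epsilon))$ time is possible on networks of bounded degree.
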